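# Optimal Competitive Ratio against Adversarial Attacks on Smoothed Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strong adversary sees the chosen arm and its reward before corrupting it. Such an adversary can hijack a bandit learner with a budget comparable to the learner's regret, so known defenses either accept large regret or tolerate only small budgets. This paper shows that smoothing the instance removes the dilemma. I study $K$-armed bandits whose reward is a count reported in $M$ segments with unknown baselines, and whose instance is drawn from an arbitrary density. Among learners with regret $T^{\alpha+o(1)}$ when there is no attack, the optimal competitive ratio against budget $T^\beta$, for $0\le\alpha<\beta<1$, is exactly

$$\Big(1+\sqrt{\tfrac{2\kappa^*}{M-1}}\Big)^{-2},\qquad \kappa^*=\frac{\beta-\alpha}{\min\{\beta,\,2-2\beta\}}.$$

Polylogarithmic regret is therefore compatible with robustness to budget $T^{2/3}$, at a ratio that is $3-2\sqrt2$ for two segments and tends to $1$ as $M$ grows. The formula follows from a matching attack and defense that determine, instance by instance, which arms can be promoted. The defense extends to linear bandits with Poisson or Bernoulli rewards.

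## 1 INTRODUCTION

In a reward attack, an adversary alters the feedback of a bandit learner in order to promote a target arm. Jun et al. (2018) showed that a logarithmic budget suffices against UCB and $\varepsilon$-greedy. Zuo (2024) lowered the cost against UCB to nearly $\sqrt{\log T}$, and obtained the same rate against Thompson sampling. The weakness is general: a budget of the order of a learner's regret makes that regret linear (Liu and Shroff, 2019; He et al., 2022). The adversary displays a decoy instance in which the target is best, and pays only when the learner explores.

Zuo (2024) therefore proposed the competitive ratio as a benchmark. Smoothed responses attain ratio $1-\varepsilon$ against all sublinear budgets, but they have linear regret even when nobody attacks. Defenses tuned to a known budget $T^\beta$ have regret of order $T^\beta$ (X. Wang et al., 2024). The decoy argument suggests that this cannot be avoided, since it leaves a low-regret learner with no positive competitive ratio at all. Can a learner have low regret in ordinary times and a good competitive ratio under attack?

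This work answers the question by smoothing the instance in the sense of Spielman and Teng (2004). Nature perturbs the means, and the adversary does not see the perturbation. This is in keeping with the attacks of Jun et al. and Zuo, which are not told the means either.

The mechanism is as follows. A decoy must agree with the truth on the target, because the target is pulled almost always. If the arms share unknown parameters, the forged rewards of the best arm must encode the true values of those parameters. Smaller counts are less noisy, so the forgery claims to measure them more accurately than the adversary can. The adversary has to keep revising his story, and the revisions can be seen.

### 1.1 Contributions

The main result is the exact trade-off between regret, attack budget and competitive ratio. With polylogarithmic regret and budget $T^{2/3}$, the optimal ratio is:

| segments $M$ | 1 | 2 | 3 | 9 | 51 | 201 |
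|---|---|---|---|---|---|---|
| ratio | 0 | $3-2\sqrt2$ | $1/4$ | $4/9$ | $25/36$ | $100/121$ |

The case $M=1$ is the usual $K$-armed problem. The paper is organized as follows.

- Section 2 gives the model and defines the *evidence rate* of a target arm.
- Section 3 gives one attack that hijacks every learner with regret $T^{\alpha+o(1)}$ when the evidence rate is below $\kappa^*$.
- Section 4 gives a learner that cannot be steered to an arm whose evidence rate exceeds $\kappa^*$ by a fixed margin.
- Section 5 derives the optimal competitive ratio and extends the defense to linear bandits.

Full proofs are in the supplementary materials.

### 1.2 Related Works

The closest work is Zuo (2024), from which I take the benchmark and the idea of using smoothed analysis for defense. That paper smooths the learner's response, whereas this one smooths the instance.

Other defenses weaken the adversary or help the learner. Lykouris et al. (2018) hide the current action, and Rangi et al. (2022) allow verified rewards. Bogunovic et al. (2021) use the diverse contexts of Kannan et al. (2018), under which exploration is unnecessary. H. Wang et al. (2022) characterize the linear bandit instances that admit a decoy. In the model studied here every target admits a decoy, and no reward is verified.

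Z. Wang et al. (2024) detect attacks by a test of homogeneity, leaving aside what the learner should do afterwards. Rakhsha et al. (2021) find that an uninformed attacker can be nearly as efficient as an informed one in reinforcement learning. In control, Bai et al. (2017) measure stealth by relative entropy, and Khojasteh et al. (2021) study attackers who must first learn the system.

Three of the tools are borrowed. Lemma 5 adapts Rissanen's (1984) coding lower bound, in the strong form of Merhav and Feder (1995). Lemma 4 is a discrete analogue of large deviation bounds for quadratic functionals of Gaussian processes (Bryc and Dembo, 1997). Passing between counts and Gaussians is standard in the comparison of experiments (Brown et al., 2004), and forging samples of an unknown law is related to sample amplification (Axelrod et al., 2020).

## 2 PRELIMINARIES

There are $K\ge2$ arms and $M$ segments, both fixed. Arm $a$ has a mean vector $\mu_a\in(0,\infty)^M$ with coordinates

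$$\mu_{a,k}=u_k+s_a .$$

The baselines $u_k$ and the arm effects $s_a$ are unknown and otherwise unrestricted. For example, an advertiser picks one campaign per day and sees sales by region, and a region's sales are its organic sales plus the campaign's uplift. Additive baselines of this kind are common in contextual bandits (Greenewald et al., 2017).

The set $\Theta$ of instances is an open subset of a linear space of dimension $M+K-1$. The gap of arm $b$ is $\Delta_b=\max_a s_a-s_b$. Write $\mathrm{Poi}(x)$ for a vector of independent Poisson counts with mean vector $x$.

> **Algorithm 1: The smoothed attack framework**
>
> Nature draws $\mu$ from a density $\pi$ on $\Theta$. The adversary knows $\pi$, $T$ and the learner's algorithm, but not $\mu$. The learner knows $T$, but not $\pi$. For $t=1,\dots,T$:
> 1. The learner picks $a_t$, and $X_t\sim\mathrm{Poi}(\mu_{a_t})$ is generated.
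> 2. The adversary sees $a_t$ and $X_t$ and chooses $Y_t$.
> 3. The learner observes $Y_t$.

The adversary has *budget* $C$ if $\sum_t\|Y_t-X_t\|_1\le C$ always. Let

$$\mathtt{REW}=\sum_t\|\mu_{a_t}\|_1,\qquad \mathtt{OPT}=T\max_a\|\mu_a\|_1 .$$

The *clean regret* on a fixed instance is $\mathbb E[\mathtt{OPT}-\mathtt{REW}]$ when there is no attack. A learner has *regret exponent* $\alpha$ if its clean regret is at most $T^{\alpha+o(1)}$, uniformly on each compact set of instances with a unique best arm. It has *competitive ratio* $c$ against a budget if, for every density $\pi$ and every adversary with that budget, $\mathtt{REW}\ge(c-o(1))\mathtt{OPT}$ with probability $1-o(1)$.

Throughout, $0\le\alpha<\beta<1$ and

$$\omega=\min\{\beta,2-2\beta\},\qquad \kappa^*=(\beta-\alpha)/\omega .$$

### 2.1 The Evidence Rate

Let $m=M-1$, and let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp\subset\mathbb R^M$. The vector of *contrasts* $\Pi\mu_a$ is the same for all arms.

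For $z\in(0,\infty)^M$, let $(\lambda_i,q_i)_{i\le m}$ be the eigenvalues and orthonormal eigenvectors of the quadratic form $q\mapsto\sum_kz_kq_k^2$ on $\mathbf 1^\perp$. I call these the eigenpairs of $z$. The projection of $\mathrm{Poi}(z)$ on $q_i$ has variance $\lambda_i$, and that of $\mathrm{Poi}(z+\Delta\mathbf 1)$ has variance $\lambda_i+\Delta$. Define

$$I(z,\Delta)=\frac12\sum_{i=1}^m\Big(\sqrt{1+\Delta/\lambda_i}-1\Big)^2 .$$

The *evidence rate* of a target $b$ is $I(\mu_b,\Delta_b)$. Informally, forging $n$ rewards of the best arm so that it looks worse than $b$ leaves $I(\mu_b,\Delta_b)\log n$ nats of evidence.

### 2.2 A Concentration Result

Let $L=\lceil\log T\rceil$ and fix $\theta>0$. By Bernstein's inequality, the average $\bar X$ of $n\ge L^2$ pre-attack rewards of arm $a$ satisfies

$$\Pr\big[\|\bar X-\mu_a\|>\theta L/\sqrt n\big]\le e^{-\Omega(L^2)},\tag{1}$$

uniformly on compact sets of instances.

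## 3 ATTACK STRATEGY AGAINST LOW-REGRET LEARNERS

Consider a Gaussian version of the adversary's task. He sees $z_t\sim\mathcal N(\varphi,\rho v)$ with $\varphi$ unknown and $\rho>1$. He must output a stream that looks like $\mathcal N(\varphi,v)$. He shrinks each input toward the average $\bar z_t$ of the earlier inputs:

$$w_t=\bar z_t+(z_t-\bar z_t)/\sqrt\rho .\tag{2}$$

The output has the right conditional variance. Its conditional mean is off by order $t^{-1/2}$, which adds up to $\frac12(\sqrt\rho-1)^2\log n$ nats over $n$ rounds. The attack applies (2) in each direction $q_i$.

**Theorem 1.** *Let $\mu^\circ\in\Theta$ and let $b$ be an arm with $I(\mu_b^\circ,\Delta_b^\circ)<\kappa^*$. Let $\pi$ be uniform on a sufficiently small ball around $\mu^\circ$. There is an adversary with budget $T^\beta$ who makes every learner with regret exponent $\alpha$ pull $b$ in $T-o(T)$ rounds, with probability $1-o(1)$.*

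*Proof Sketch.* On a clean decoy, the learner explores about $T^\beta$ times with probability at most about $T^{\alpha-\beta}$. Forging $n$ rewards multiplies this probability by about $n^I$, so the attack succeeds if $\beta I<\beta-\alpha$. When $\beta>2/3$, the adversary can stop revising after about $T^{2-2\beta}$ rewards. His remaining error is then about $T^{\beta-1}$, and he can afford to hide it in every pull of the target. ∎

## 4 DEFENSE WITH AUDITS

The learner looks for the revisions. A running average of the displayed contrasts is an estimator built from the adversary's data, so it cannot be more accurate than those data allow. It must fluctuate more than the average of an honest stream of small counts would.

The learner does not know which arm is being suppressed, so it audits one suspect at a time. It explores further only while the audits keep firing, which is rare when there is no attack.

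Fix $\kappa^*<\kappa_1<\kappa_2<\kappa$, a small constant $\varepsilon>0$ and a large integer $B$. Set

$$G=L^B,\qquad n_j=G^j,\qquad N_j=n_{j+1}/L^4,$$

and let $J$ be the largest integer with $n_{J+1}\le T^\omega$.

> **Algorithm 2: Audit, then commit**
>
> 1. **Pilot.** Pull each arm $G$ times. Let $b$ be the arm with the largest observed total. Let $z$ be its average vector, with coordinates below $1/L$ raised to $1/L$, and let $(\hat\lambda_i,q_i)$ be the eigenpairs of $z$. Solve $I(z,D)=\kappa_2$ for $D$. Put $r_i=(1+D/\hat\lambda_i)^{1/2}$ and $v_i=(1+\varepsilon)\hat\lambda_i$. All arms other than $b$ are suspects.
> 2. **Audits.** For $j=1,\dots,J$, while suspects remain, pull the first suspect $n_{j+1}$ times. Denote the observations by $Y_1,Y_2,\dots$ and their average by $\bar Y_j$. Starting from $e^i_{n_j}=0$, compute
> $$e^i_t=\Big(1-\frac{r_i}t\Big)e^i_{t-1}+\frac{r_i}t\,q_i\cdot(Y_t-\bar Y_j),\qquad W_i=\sum_{t=n_j}^{N_j-1}(e_t^i)^2 .$$
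> The audit *fires* if
> $$\frac12\sum_i\Big(1-\frac1{r_i}\Big)\Big(\frac{W_i}{v_i}-r_i\log G\Big)\ge\kappa_1\log G .\tag{3}$$
> Otherwise the suspect is cleared.
> 3. **Confirmation.** If all suspects are cleared, pull $b$ another $\lceil T/L\rceil$ times, with average $Z$. Commit to $b$ if $\|Z-z\|\le L/\sqrt G$ and $\|\Pi(Z-\bar Y_j)\|\le L/\sqrt{n_{j+1}}$ for every audit $j$ that was run.
> 4. **Fallback.** In all other cases, pull each arm $\lceil LT^\beta\rceil$ times and commit to the arm with the largest total in these pulls.

**Theorem 2.** *For every $\kappa>\kappa^*$, Algorithm 2 with suitable $\varepsilon$ and $B$ has the following properties.*

1. *Its clean regret is $T^\alpha(\log T)^{O(1)}$ on every instance, and its regret exponent is $\alpha$.*
2. *For every density $\pi$ and every adversary with budget $T^\beta$, with probability $1-o(1)$ it spends $T-o(T)$ rounds on an arm $b$ with $I(\mu_b,\Delta_b)\le\kappa$.*

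*Proof Sketch.* A clean audit fires with probability at most $G^{-\kappa^*}$. Exploration therefore reaches depth $n$ with probability about $n^{-\kappa^*}$, which gives the regret bound. Under attack, passing the confirmation forces the displayed contrasts to be close to the true ones. A coding lower bound then shows that each audit of the best arm fires unless $\Delta_b<D$. The fallback takes enough samples to overwhelm the budget. ∎

## 5 THE OPTIMAL COMPETITIVE RATIO

**Theorem 3.** *Let $M\ge2$ and $c^*=\big(1+\sqrt{2\kappa^*/(M-1)}\big)^{-2}$. For every $c<c^*$, some learner with clean regret $T^\alpha(\log T)^{O(1)}$ has competitive ratio $c$ against budget $T^\beta$. No learner with regret exponent $\alpha$ has a competitive ratio above $c^*$ against that budget.*

*Proof.* Let $\bar z$ be the average coordinate of $z$. Taking a trace shows that the $\lambda_i$ also average to $\bar z$. The function $\lambda\mapsto(\sqrt{1+\Delta/\lambda}-1)^2$ is convex, so

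$$I(z,\Delta)\ge\frac m2\Big(\sqrt{1+\Delta/\bar z}-1\Big)^2,$$

with equality when the coordinates of $z$ are equal. An arm with mean vector $z$ and gap $\Delta$ earns the fraction $\bar z/(\bar z+\Delta)$ of the optimum. Theorem 2 thus gives ratio $(1+\sqrt{2\kappa/m})^{-2}$ for every $\kappa>\kappa^*$.

Conversely, take $c'\in(c^*,1)$, $\mu_b^\circ=c'\mathbf 1$, and $\mu^\circ_a=\mathbf 1$ for $a\ne b$. Then $I(\mu_b^\circ,\Delta_b^\circ)<\kappa^*$. Theorem 1 holds the ratio arbitrarily close to $c'$ on a small ball. ∎

**Remark 1.** Theorems 1 and 2 also give the exponent of the budget needed to promote a target with evidence rate $I\neq1$ against the best defense. It is

$$\min\Big\{\frac{\alpha}{1-I},\ \frac{\alpha+2I}{1+2I}\Big\},$$

where the first term is dropped if $I>1$. At $\alpha=0$ it jumps from $0$ to $2/3$ as $I$ crosses $1$. An adversary who knows $\mu$ pays only $T^{\alpha+o(1)}$ for any target.

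**Remark 2.** Each ingredient of the model is needed. An adversary who knows $\mu$ can sample directly from a decoy. If $M=1$, the arms share no parameter and $I=0$. If the noise is Gaussian with a fixed variance, subtracting a constant from the non-target arms is a perfect forgery.

### 5.1 Linear Bandits

Segments are one way for arms to share parameters. Ordinary linear structure with scalar rewards is another.

**Theorem 4.** *Let $x_1,\dots,x_K\in\mathbb R^d$, with $K>d$ and any $d$ of the vectors linearly independent. Arm $a$ yields a Poisson count with mean $\mu_a=\langle x_a,\theta\rangle>0$, where $\theta$ is drawn from a density. For every $c<(1+\sqrt{2\kappa^*})^{-2}$, some learner with clean regret $T^\alpha(\log T)^{O(1)}$ has competitive ratio $c$ against budget $T^\beta$. With Bernoulli rewards and means in $(0,1)$, the same holds with $c$ replaced by $c\,(1-\max_a\mu_a)$.*

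I do not claim a matching attack for Theorem 4.

## 6 CONCLUSION

On smoothed instances with shared parameters and count rewards, low regret and a positive competitive ratio against polynomial budgets are compatible. In the segment model the best ratio has a closed form and tends to $1$ with the number of segments.

The results are asymptotic, and the power of $\log T$ in the regret grows with $K$ and $M$. The defense uses the horizon and an upper bound on the budget. A practical audit, and the exact ratio for general linear models, are left open.

---

# Supplementary Materials

## A PROOFS: ATTACK STRATEGY

The attack turns counts into Gaussians, applies (2), and turns the result back into counts. One lemma handles each step.

**Lemma 1.** *Let $\mathcal D\subset(0,\infty)$ be a compact interval, $\theta\ge1$ and $s>\theta\max\mathcal D$. For integers $\ell\le\ell'\le\theta\ell$, there is a randomized map from $\ell$ independent $\mathrm{Poi}(x)$ counts to $\mathbb R^{\ell'}$ whose output is within $O(\ell^{-1/3})$ of $\mathcal N(x,s)^{\otimes\ell'}$ in total variation, for all $x\in\mathcal D$.*

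*Proof.* The local limit theorem (Petrov, 1975, Ch. VII) gives

$$\sup_n\big|\Pr[\mathrm{Poi}(\lambda)=n]-(2\pi\lambda)^{-1/2}e^{-(n-\lambda)^2/2\lambda}\big|=O(1/\lambda).$$

Add a uniform variable on $(-\frac12,\frac12)$ to the sum of the counts. The resulting density is within $O(1/\ell)$ of that of $\mathcal N(\ell x,\ell x)$ everywhere. Integrating within distance $\ell^{2/3}$ of the mean, and using Chebyshev's inequality outside, bounds the total variation by $O(\ell^{-1/3})$.

Divide by $\ell$, let $\hat x$ be the nearest point of $\mathcal D$, and add $\mathcal N(0,s/\ell'-\hat x/\ell)$. This variance is of order $1/\ell$, so replacing $\hat x$ by $x$ changes the law by $O(\mathbb E|\hat x-x|)=O(\ell^{-1/2})$. The result is thus within $O(\ell^{-1/3})$ of $\mathcal N(x,s/\ell')$. Finally, draw $\ell'$ Gaussians conditioned on having this average. That conditional law does not depend on $x$. ∎

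**Lemma 2.** *Let $z_0,z_1,\dots$ be independent $\mathcal N(\varphi,\rho v)$ with $\rho\geq1$, and define $w_t$ by (2). Let $\tilde P$ be the law under which the $w_t$ are independent $\mathcal N(\varphi,v)$. For each $\eta>0$ there are events $\mathcal G_n$, of probability tending to $1$, such that*

$$\Pr[E\cap\mathcal G_n]\le n^{(\sqrt\rho-1)^2/2+\eta}\,\tilde P(E)$$

*for every event $E$ determined by $w_1,\dots,w_n$.*

*Proof.* Put $\xi_t=(z_t-\varphi)/\sqrt{\rho v}$ and $S_t=\xi_0+\dots+\xi_{t-1}$. Then

$$(w_t-\varphi)/\sqrt v=\xi_t+g_t,\qquad g_t=(\sqrt\rho-1)S_t/t .$$

Let $\Lambda=\sum_{t=1}^n(g_t\xi_t+g_t^2/2)$. Since $g_t$ is predictable, reweighting by $e^{-\Lambda}$ makes the variables $\xi_t+g_t$ independent standard Gaussians.

The sum $\sum_tS_t^2/t^2$ has mean $\log n+O(1)$. Its variance is $O(\log n)$, because $\mathrm{Cov}(S_s^2,S_t^2)=2s^2$ for $s\le t$. The martingale $\sum_t g_t\xi_t$ also has variance $O(\log n)$. Hence $\Lambda/\log n\to(\sqrt\rho-1)^2/2$ in probability. Take $\mathcal G_n=\{\Lambda\le((\sqrt\rho-1)^2/2+\eta)\log n\}$. ∎

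**Lemma 3.** *Let $y^\circ>0$, $\tau\in(0,1/8]$, $|y-y^\circ|\le\tau y^\circ/8$ and $u\sim\mathcal N(y,(1-\tau)y^\circ/\ell)$. Clip $u$ to $[(1-\tau/4)y^\circ,(1+\tau/4)y^\circ]$, multiply by $\ell$, and round to the nearest integer $R$. If $\ell$ is large in terms of $\tau$ and $y^\circ$, then for all $n$,*

$$\Pr[R=n]\le e^{O(\tau)}\Pr[\mathrm{Poi}(\ell y)=n],$$

*with an absolute implied constant.*

*Proof.* For each value $n$ that $R$ can take, both $n/\ell$ and $y$ lie between $(1-\tau/2)y^\circ$ and $(1+\tau/2)y^\circ$. Stirling's formula and the bound $x\log(x/y)-x+y\le(x-y)^2/(2\min\{x,y\})$ give

$$\Pr[\mathrm{Poi}(\ell y)=n]\ge\frac{e^{-\tau}}{\sqrt{2\pi\ell y^\circ}}\exp\Big(-\frac{(n-\ell y)^2}{(2-\tau)\ell y^\circ}\Big).$$

Suppose $n$ is not one of the two extreme values of $R$. Then $\Pr[R=n]$ is the Gaussian mass of a unit interval. Since $|n-\ell y|\le\tau\ell y^\circ$, this mass is at most

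$$\frac{e^{O(\tau)}}{\sqrt{2\pi\ell y^\circ}}\exp\Big(-\frac{(n-\ell y)^2}{(2-2\tau)\ell y^\circ}\Big),$$

which proves the claim.

At an extreme value, $|n-\ell y|\ge\tau\ell y^\circ/9$, and the Gaussian tail is at most a constant times the last exponential. This is smaller than the Poisson bound by a factor exponential in $\ell$. ∎

### A.1 Construction

Let $(\lambda_i,q_i)$ be the eigenpairs of $\mu_b^\circ$, let $\Delta=\Delta_b^\circ$, and let $\mu_*^\circ=\mu_b^\circ+\Delta\mathbf 1$. Set

$$y^\circ=\mu_b^\circ-\varepsilon\mathbf 1,\qquad v_i=(1-\tau)(\lambda_i-\varepsilon),\qquad\rho_i=(1+6\delta)(\lambda_i+\Delta)/v_i .$$

First fix small $\varepsilon>0$ and $\delta\in(0,1/8]$, and some $\kappa_0<\kappa^*$, such that $\frac12\sum_i(\sqrt{\rho_i}-1)^2\le\kappa_0$ for all $\tau\le\delta$. Then choose $\eta>0$, then $\tau$, and last the radius of the ball, each small in terms of the earlier choices. Let $\ell_0=\lceil\log\log T\rceil$. Write $\varphi_i=q_i\cdot\mu_a$ for the true contrasts, which do not depend on $a$, and write $\varphi_i^\circ$ for their values at $\mu^\circ$.

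**Inputs.** Cut the true rewards of each non-target arm into blocks. When $n$ rewards of that arm lie in completed blocks, its next block has length $\max\{\ell_0,\lfloor\delta n\rfloor\}$.

When a block of length $\ell$ is complete, apply Lemma 1 in each segment to produce $\lceil(1+4\delta)\ell\rceil$ vectors with approximate law $\mathcal N(\mu_a,(1+6\delta)\operatorname{diag}\mu_*^\circ)$. Append their projections on $q_1,\dots,q_m$ to a queue shared by all non-target arms.

The errors in total variation sum to $O(\ell_0^{-1/3})=o(1)$. By coupling block by block, I may therefore assume that the Gaussian laws are exact. Incomplete blocks do not influence the learner. So the queue, extended by fresh draws if necessary, is an independent sequence whose coordinates are independent $\mathcal N(\varphi_i,\rho_iv_i)$. It is also independent of the target's rewards and of the learner's random seed.

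**Forgery.** Apply (2) to each coordinate of the queue to obtain $w_t^i$. Define

$$p_i=\frac{\operatorname{diag}(y^\circ)q_i}{\lambda_i-\varepsilon},\qquad y(\varphi)=y^\circ+\sum_ip_i(\varphi_i-\varphi_i^\circ),\qquad\hat w_t=y(w_t)+\zeta_t\mathbf 1,$$

where the $\zeta_t$ are independent centered Gaussians of variance $(1-\tau)/\sum_k(1/y_k^\circ)$.

The vectors $\operatorname{diag}(y^\circ)^{1/2}q_i$ are orthogonal to each other and to $\operatorname{diag}(y^\circ)^{-1/2}\mathbf 1$. Hence

$$\sum_iv_ip_ip_i^\top+\mathrm{Var}(\zeta_t)\mathbf 1\mathbf 1^\top=(1-\tau)\operatorname{diag}(y^\circ).$$

So if the $w_t^i$ were independent $\mathcal N(\varphi_i,v_i)$, the $\hat w_t$ would be independent $\mathcal N(y(\varphi),(1-\tau)\operatorname{diag}y^\circ)$.

Since $q_j\cdot p_i=\mathbb 1\{i=j\}$, the vector $y(\varphi)$ has the true contrasts. On a small ball it equals $\mu_b-\varepsilon'\mathbf 1$ with $\varepsilon'\ge\varepsilon/2$. The *decoy* is the instance in which $b$ has mean $\mu_b$ and every other arm has mean $y(\varphi)$. It lies in $\Theta$, and $b$ is its unique best arm.

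**Outputs.** All non-target pulls are answered from a single tape. Its first $\lceil K\ell_0/\delta\rceil$ entries are zero. After $N$ entries, the next block has length $\ell=\lfloor\delta N\rfloor$. To fill it, average the next $\ell$ vectors $\hat w_t$, round each coordinate as in Lemma 3, and distribute each total multinomially and uniformly over the block.

The required inputs are available in time. After $N$ non-target pulls, at least $(1-\delta)N-K\ell_0\ge(1-2\delta)N$ true rewards lie in completed blocks. They supply at least $(1+4\delta)(1-2\delta)N\ge(1+\delta)N$ inputs.

**Change of measure.** Let $n\le T$ be polynomially large in $T$. The first $n$ entries of the tape use at most $2n$ forged vectors and $O(\delta^{-1}\log T)$ blocks. Apply Lemma 2 in each direction and Lemma 3 in each block and segment. The initial zeros cost a factor $e^{O(\ell_0)}$.

For $\tau$ small, there is thus an event $\mathcal G$ of probability $1-o(1)$ such that

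$$\Pr[E\cap\mathcal G]\le n^{\kappa_0}\,T^{\eta}\,P_{\rm ideal}(E)\tag{4}$$

for every event $E$ determined by those entries and by variables independent of the tape. Under $P_{\rm ideal}$, the entries are independent $\mathrm{Poi}(y(\varphi))$. The $o(1)$ is uniform on the ball.

### A.2 Proof of Theorem 1

Let $n=\lfloor T^{\beta-\eta}\rfloor$, and let $F$ be the event that the learner makes at least $n$ non-target pulls. By Markov's inequality, on any clean instance in a small neighborhood of the decoy,

$$\Pr[F]\le T^{\alpha-\beta+\eta+o(1)}.\tag{5}$$

The true and displayed counts in the first $n$ non-target pulls total $O(n)$ with probability $1-o(1)$. Outside $F$, these pulls therefore cost $o(T^\beta)$. The adversary stops if he would exceed his budget, and it suffices to show that without this rule, $F$ and overspending both have probability $o(1)$.

**Case $\beta\le2/3$.** The adversary leaves the target untouched. Under $P_{\rm ideal}$ the learner then faces the clean decoy. By (4) and (5),

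$$\Pr[F]\le o(1)+T^{\kappa_0\beta+\alpha-\beta+2\eta+o(1)}=o(1),$$

because $\kappa_0\beta<\beta-\alpha$ and $\eta$ is small.

**Case $\beta>2/3$.** Let $n_*=\lceil T^{2-2\beta+\eta}\rceil$, which is $o(n)$, and let $h=n_*^{-1/2}$. The adversary begins as before and makes two switches.

- As soon as either the target or the group of non-target arms has $n_*$ pulls, he averages the true contrasts in those pulls and rounds them to the grid $h\mathbb Z$, obtaining $\varphi'$. After finishing the current tape block, he answers non-target pulls with fresh $\mathrm{Poi}(y(\varphi'))$ draws.
- When the target has $n_*$ pulls, he averages its true rewards over pulls and segments, and rounds to $h\mathbb Z$. Let $\mu_b'$ be the vector with this average coordinate and with contrasts $\varphi'$. From then on he makes the target look like $\mathrm{Poi}(\mu_b')$.

The last step is done as follows. After seeing the true reward $X$, he draws $\tilde\mu$ from the posterior of $\mu_b$ given everything he has seen, including $X$. The triples (past, $X$, $\tilde\mu$) and (past, $X$, $\mu_b$) have the same law. So given the past and $\tilde\mu$, the reward $X$ is $\mathrm{Poi}(\tilde\mu)$.

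In each segment he thins the count, or adds an independent Poisson count, to move its mean from $\tilde\mu_k$ to $\mu'_{b,k}$. Averaged over $\pi$, the output is exactly $\mathrm{Poi}(\mu_b')$ and is independent of the past. Its conditional expected cost is $\|\tilde\mu-\mu_b'\|_1$.

By Chebyshev's inequality, with probability $1-o(1)$ the pair $\nu'=(\varphi',\mu_b')$ is within $O(\ell_0h)$ of $(\varphi,\mu_b)$. At the $t$-th pull of the target, $\tilde\mu$ and $\mu_b$ have the same expected distance $O(t^{-1/2})$ from the target's empirical mean. With probability $1-o(1)$, the conditional expected costs therefore sum to

$$O(T\ell_0h)+O(\ell_0\sqrt T)=o(T^\beta).$$

By Markov's inequality applied to the stopped sum, the actual cost on the target is $o(T^\beta)$ with probability $1-o(1)$.

It remains to bound $\Pr[F]$. For this purpose I may replace the target's outputs after the second switch by fresh $\mathrm{Poi}(\mu_b')$ draws, since this does not change the $\pi$-averaged law of the learner's observations. Now fix $\mu$. There are $O(\ell_0)^M$ grid values $\nu$ within $O(\ell_0h)$ of the truth. On the event $\nu'=\nu$, the interaction agrees with the one that switches to $\nu$ regardless of the data.

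That interaction reads at most $2n_*$ tape entries, so (4) applies with $2n_*$ in place of $n$. Under $P_{\rm ideal}$, it differs from the clean instance specified by $\nu$ in at most $3n_*$ Poisson draws, whose means are off by $O(\ell_0h)$. For any fixed $p>1$, the Rényi divergence of order $p$ between the two laws is thus $O(\ell_0^2)=o(\log T)$. Hölder's inequality, (5) and a union bound over $\nu$ give

$$\Pr[F]\le o(1)+T^{\kappa_0(2-2\beta)+O(\eta)+o(1)}\cdot T^{(\alpha-\beta+\eta)(1-1/p)}.$$

Since $\kappa_0(2-2\beta)<\beta-\alpha$, this is $o(1)$ for small $\eta$ and large $p$. ∎

## B PROOFS: DEFENSE WITH AUDITS

The first lemma bounds the rate of false alarms.

**Lemma 4.** *Let $X_t$ be independent $\mathrm{Poi}(x)$, let $q_1,\dots,q_m$ be unit vectors, and put $Z_t^i=q_i\cdot(X_t-x)$. Suppose $\mathrm{Cov}(Z_t)\preceq\operatorname{diag}(v_i)/(1+\varepsilon')$ with $\varepsilon'>0$ fixed. Let $G\le n<N\le Gn$, and define*

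$$e_n^i=0,\qquad e_t^i=(1-r_i/t)e_{t-1}^i+(r_i/t)Z_t^i,\qquad W_i=\sum_{t=n}^{N-1}(e_t^i)^2 .$$

*For every fixed $p$ and every $y$,*

$$\Pr\Big[\frac12\sum_i\Big(1-\frac1{r_i}\Big)\Big(\frac{W_i}{v_i}-r_i\log G\Big)\ge y\Big]\le e^{-y}+O(G^{-p}).$$

*The bound is uniform when $x$, $v_i$ and $r_i$ range over compact subsets of $(0,\infty)^M$, $(0,\infty)$ and $[1,\infty)$.*

*Proof.* Drop the index $i$ for the moment. Squaring the recursion gives

$$te_t^2-(t-1)e_{t-1}^2=-(2r-1)e_{t-1}^2+2re_{t-1}Z_t+\frac{r^2}t(Z_t-e_{t-1})^2 .$$

Let $U=\sum_te_{t-1}Z_t$ and $Q=\sum_t(Z_t-e_{t-1})^2/t$, with both sums over $n<t\le N$. Summing the identity yields

$$(2r-1)W\le2rU+r^2Q .\tag{6}$$

Each $e_t$ is a combination of the $Z_s$ with weights in $[0,r/t]$. By Rosenthal's inequality, for every fixed $k\geq2$,

$$\mathbb E|e_t|^k=O(t^{-k/2}),\qquad \mathbb E\Big|\sum_t(Z_t^2-\mathbb EZ_t^2)/t\Big|^k=O(n^{-k/2}).$$

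Fix a small constant $e_0>0$ and take $k$ large. Outside an event of probability $O(G^{-p})$, all $|e_t^i|\le e_0$ and $\sum_t(Z_t^i)^2/t\le\mathrm{Var}(Z^i)\log G+1$. The triangle inequality then gives $Q_i\le v_i\log G$ for large $G$.

Put $s_i=(r_i-1)/(r_iv_i)$. For vectors $u$ near zero, the covariance assumption gives $\mathbb Ee^{u\cdot Z_t}\le\exp(\frac12\sum_iv_iu_i^2)$. Hence the partial sums of

$$\sum_i\big(s_iU_i-\tfrac12s_i^2v_iW_i\big),$$

stopped when some $|e_t^i|$ exceeds $e_0$, are the logarithm of a supermartingale starting at $1$. On the event above, (6) gives

$$s_iU_i-\tfrac12s_i^2v_iW_i\ge\tfrac12s_i(W_i-r_iv_i\log G)=\tfrac12(1-1/r_i)(W_i/v_i-r_i\log G).$$

Markov's inequality finishes the proof. ∎

The second lemma says that no estimator can keep its cumulative error small, except with small probability.

**Lemma 5.** *For each $\varepsilon\in(0,1)$ there is $c>0$ with the following property. Let $x$ be uniform on a cube of sufficiently small side $w$ inside a fixed compact subset of $(0,\infty)^M$. Let $X_t$ be independent $\mathrm{Poi}(x)$. Fix a unit vector $q$, and put $\varphi=q\cdot x$ and $\sigma^2=\sum_kx_kq_k^2$. Let $\hat\varphi_t$ be any function of $X_1,\dots,X_t$. If $n\le w^{-2}$ and $\Lambda=Nw^2>1$, then*

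$$\Pr\Big[\sum_{t=n}^{N-1}(\hat\varphi_t-\varphi)^2\le(1-\varepsilon)\sigma^2\log\Lambda\Big]=O(\Lambda^{-c}).$$

*Proof.* Clip each $\hat\varphi_t$ to the range of $\varphi$ on the cube, which can only reduce its error. For $t<n$, let $\hat\varphi_t$ be any fixed point of that range. These first $n$ terms add at most $M$ to the sum. Let $\Sigma$ denote the sum over $0\le t<N$.

Let $x^\circ$ be the center of the cube, and put $u=\operatorname{diag}(x^\circ)q/\sum_kx_k^\circ q_k^2$, so that $q\cdot u=1$. Write $x=x_\perp+\varphi u$. Let $P_x$ be the law of $X_1,\dots,X_N$. Let $Q_{x_\perp}$ be the law that draws $X_{t+1}$ from $\mathrm{Poi}(x_\perp+\hat\varphi_tu)$. It does not depend on $\varphi$. Put $\delta=\varepsilon/10$ and $R=\log(P_x/Q_{x_\perp})$.

*Lower bound on $R$.* Let $A_x$ be the event $|q\cdot\bar X_N-\varphi|\le\Lambda^\delta/\sqrt N$. By Chebyshev's inequality, $P_x(A_x^c)=O(\Lambda^{-2\delta})$. Moreover,

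$$P_x\big(A_x\cap\{R\le(\tfrac12-2\delta)\log\Lambda\}\big)\le\Lambda^{1/2-2\delta}Q_{x_\perp}(A_x).$$

For a fixed sample and fixed $x_\perp$, the values of $\varphi$ for which $A_x$ holds form an interval of length $2\Lambda^\delta/\sqrt N$. The values of $x_\perp$ fill a set of $(M-1)$-dimensional volume $O(w^{M-1})$. By Fubini's theorem, the average of $Q_{x_\perp}(A_x)$ over the cube is $O(\Lambda^{\delta-1/2})$. So $R>(\frac12-2\delta)\log\Lambda$ except with probability $O(\Lambda^{-\delta})$.

*Upper bound on $R$.* We have $\sum_ku_k^2/x_k=(1+O(w))/\sigma^2$. By Taylor expansion, the likelihood ratio of the draw $X_{t+1}$ has conditional $\delta$-th moment

$$\exp\Big((1+O(w))\,\delta(1+\delta)\frac{(\hat\varphi_t-\varphi)^2}{2\sigma^2}\Big).$$

For small $w$, it follows that $\mathbb E\exp(\delta R-\delta(1+2\delta)\Sigma/2\sigma^2)\le1$. So $R\le(1+2\delta)\Sigma/2\sigma^2+\delta\log\Lambda$ except with probability $\Lambda^{-\delta^2}$.

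Together the two bounds give $\Sigma\ge(1-8\delta)\sigma^2\log\Lambda$. For large $\Lambda$ the additive $M$ is absorbed, and the lemma holds with $c=\delta^2$. ∎

### B.1 Proof of Theorem 2

Note that $1\le r_i\le1+\sqrt{2\kappa_2}$ and $\frac12\sum_i(r_i-1)^2=\kappa_2$. Choose $\varepsilon<1/5$ with

$$3\varepsilon m(1+\sqrt{2\kappa_2})^2\le\kappa_2-\kappa_1 .$$

Choose $B\ge8/\varepsilon$ with $(B-8)c\ge2$, where $c$ comes from Lemma 5.

Two facts about an audit of arm $a$ are used in both parts. Let $W_i^\circ$ be the statistic $W_i$ computed with $\mu_a$ in place of $\bar Y_j$. The weights in $e_t^i$ are nonnegative and sum to at most $1$, so

$$\big|\sqrt{W_i}-\sqrt{W_i^\circ}\big|\le\sqrt{N_j}\,\|\Pi(\bar Y_j-\mu_a)\| .\tag{7}$$

The weights also sum to at least $1-n_j/t$. Let $\hat\varphi_t^i$ be the average of the values $q_i\cdot Y_s$, $n_j<s\le t$, under these weights after normalization. Then

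$$W_i^\circ\ge(1-1/L)^2\sum_{t=Ln_j}^{N_j-1}(\hat\varphi_t^i-q_i\cdot\mu_a)^2 .\tag{8}$$

**Part 1: no attack.** By (1), outside an event of probability $e^{-\Omega(L^2)}$ the pilot selects an optimal arm $b$ and $\|z-\mu_b\|\le L/(2\sqrt G)$. Condition on such a pilot.

Every suspect has $\mu_a\le\mu_b$ coordinatewise. The covariance of its projections on the $q_i$ is therefore at most $(1+o(1))\operatorname{diag}(\hat\lambda_i)$. By (1), the right side of (7) is at most $1/L$ except with probability $e^{-\Omega(L^2)}$. In that case

$$\frac{W_i}{v_i}\le\frac{W_i^\circ}{(1+\varepsilon/2)\hat\lambda_i}+o(1).$$

Apply Lemma 4 with $(1+\varepsilon/2)\hat\lambda_i$ in place of $v_i$. Given the past, each audit fires with probability $O(G^{-\kappa_1})$, which is at most $G^{-\kappa^*}$ for large $T$.

A suspect remains after $j-1$ audits only if at most $K-2$ of them failed to fire. This has probability at most

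$$j^KG^{-\kappa^*(j-K+1)}=(\log T)^{O(1)}\,n_{j+1}^{-\kappa^*}.$$

The expected number of audit pulls is thus at most

$$(\log T)^{O(1)}\max\{1,T^{\omega-\omega\kappa^*}\}\le T^\alpha(\log T)^{O(1)},$$

since $\omega\kappa^*=\beta-\alpha$ and $\omega\le\beta$.

A suspect survives all $J$ audits with probability at most $(\log T)^{O(1)}T^{\alpha-\beta}$. The fallback then takes $O(LT^\beta)$ pulls, which contributes $T^\alpha(\log T)^{O(1)}$ to the regret.

All arms have the same contrasts, and $T/L\ge n_{J+1}$. So by (1), the confirmation fails or the fallback picks a suboptimal arm only with probability $e^{-\Omega(L^2)}$. The pilot costs $O(G)$. All estimates are uniform on compact sets of instances with a unique best arm. This proves Part 1.

**Part 2: under attack.** The learner commits after $o(T)$ rounds. Call it a failure if the arm $b$ it commits to has $I(\mu_b,\Delta_b)>\kappa$. I show that for every compact $\Theta_0\subset\Theta$,

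$$\int_{\Theta_0}\Pr\nolimits_\mu[\text{failure}]\,d\mu\to0$$

uniformly over adversaries. The claim for a density $\pi$ then follows by absolute continuity.

In the fallback, the adversary shifts each average by at most $1/L$. With probability $1-o(1)$ the selected arm has gap $o(1)$, so its evidence rate is $o(1)$. It remains to treat commitment after a confirmation.

*Step 1: the displayed averages fluctuate.* Fix $j$, $a$ and $i$. Let $\mathcal B$ be the event that audit $j$ examines $a$ and

$$\sum_{t=Ln_j}^{N_j-1}(\hat\varphi_t^i-q_i\cdot\mu_a)^2\le(1-\varepsilon)\sigma_i^2\log(G/L^8),\qquad\sigma_i^2=\sum_k\mu_{a,k}q_{i,k}^2 .$$

Parametrize $\Theta$ by $\mu_a$ and the differences $s_{a'}-s_a$. Fix the differences, and cut the space of $\mu_a$ into cubes of side $w=1/(L^2\sqrt{n_j})$.

Let $H$ be the history before audit $j$, together with the adversary's random seed. It contains $O(n_j)$ pulls. Within a cube, the laws of $H$ therefore have relative entropy $O(n_jw^2)$. By Pinsker's inequality, replacing the law of $H$ by its law at the center changes probabilities by $O(L^{-2})$.

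After this replacement, $H$ is independent of $\mu_a$. Given $H$, the direction $q_i$ and the weights are fixed, and $\hat\varphi_t^i$ is a function of the first $t$ true rewards of the audit. Lemma 5 applies with $n=Ln_j$ and $\Lambda=N_jw^2=L^{B-8}$. Hence $\int_{\Theta_0}\Pr_\mu[\mathcal B]\,d\mu=O(L^{-2})$.

There are $O(L)$ triples $(j,a,i)$. So I may assume that none of these events occurs.

*Step 2: confirmation ties the display to the truth.* The adversary shifts $Z$ by at most $LT^{\beta-1}$. This is at most $L/\sqrt{n_{J+1}}$, because $n_{J+1}\le T^{2-2\beta}$. With probability $1-o(1)$, therefore, $\|Z-\mu_b\|\le2L/\sqrt{n_{J+1}}$. If the confirmation passes, then $z=\mu_b+o(1)$, and every audit satisfies

$$\|\Pi(\bar Y_j-\mu_a)\|\le3L/\sqrt{n_{j+1}},$$

where I used $\Pi\mu_a=\Pi\mu_b$. The right side of (7) is then at most $3/L$. With (8) and Step 1, every audit has, for all $i$ and large $T$,

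$$W_i\ge(1-3\varepsilon)\sigma_i^2\log G .\tag{9}$$

*Step 3: the best arm cannot be cleared.* Suppose the confirmation passes and $\Delta_b\ge D$. Then the best arm $a$ was a suspect, and some audit cleared it. In that audit,

$$\sigma_i^2=\hat\lambda_i+\Delta_b+o(1)\ge r_i^2\hat\lambda_i-o(1).$$

By (9), $W_i/v_i\ge(1-5\varepsilon)r_i^2\log G$. The left side of (3) is therefore at least

$$\Big(\frac12\sum_i(r_i-1)^2-3\varepsilon\sum_ir_i^2\Big)\log G\ge\kappa_1\log G .$$

So the audit fired, a contradiction.

Hence $\Delta_b<D$, which means $I(z,\Delta_b)<\kappa_2$. Since $z=\mu_b+o(1)$ and $I$ is continuous, $I(\mu_b,\Delta_b)\le\kappa$ for large $T$. ∎

## C PROOFS: LINEAR BANDITS

*Proof of Theorem 4.* Run Algorithm 2 with a single direction: $m=1$, $q_1=1$, $\Pi$ the identity, $\hat\lambda_1=z$ and $r_1=1+\sqrt{2\kappa_2}$.

For a suspect $a$, choose a set $S$ of $d-1$ arms other than $a$ and $b$. The features of $S\cup\{b\}$ form a basis, so there are known coefficients with

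$$\mu_a=c_b\mu_b+\sum_{s\in S}c_s\mu_s .$$

Make two changes. Each audit $j$ first pulls every arm $s\in S$ exactly $n_{j+1}$ times, with average $\bar Y_{j,s}$. The confirmation check for audit $j$ becomes

$$\Big|\bar Y_j-c_bZ-\sum_{s\in S}c_s\bar Y_{j,s}\Big|\le L/\sqrt{n_{j+1}} .$$

Let $V(x)$ be the variance at mean $x$, which is $x$ for Poisson rewards and $x(1-x)$ for Bernoulli rewards. The proofs of Lemmas 4 and 5 apply to Bernoulli rewards with $\sigma^2=V(x)$. They use only bounded exponential moments and the second-order expansion of the likelihood ratio.

Without an attack, $V(\mu_a)\le\mu_b$ when $b$ is optimal, and the new check holds by (1). Audits are at most $d$ times longer. Part 1 of Appendix B.1 is otherwise unchanged.

Under attack, put $\gamma_j=\sum_{s\in S}c_s(\mu_s-\bar Y_{j,s})$. Use $\mu_a-\gamma_j$ as the center in $W_1^\circ$, and use $\hat\varphi_t+\gamma_j$ as the estimator of $\mu_a$.

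In Step 1, parametrize $\theta$ by $((\mu_s)_{s\in S},\mu_a)$. Fix the first $d-1$ coordinates and cut the last into intervals of length $w$. Include the audit's pulls of $S$ in $H$. Their true rewards have the same law throughout an interval, so the bound $O(L^{-2})$ on total variation still holds. Given $H$, the correction $\gamma_j$ is constant on the interval, so Lemma 5 applies.

In Step 2, passing the new check gives $|\bar Y_j-(\mu_a-\gamma_j)|=O(L/\sqrt{n_{j+1}})$. Thus (9) holds with $\sigma_1^2=V(\mu_a)$.

As in Step 3, the best arm $a$ can be cleared only if $V(\mu_a)<r_1^2z$, where $z=\mu_b+o(1)$. With probability $1-o(1)$, the learner therefore commits to an arm with mean at least $V(\max_a\mu_a)/r_1^2-o(1)$. Taking $\kappa_2$ close to $\kappa^*$ proves both claims. ∎
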